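\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\def\R{\mathbb{R}}
\def\cP{\mathcal{P}}
\def\cK{\mathcal{K}}
\def\cM{\mathcal{M}}
\def\cH{\mathcal{H}}
\def\e{\mathbf{e}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\odds}{odds}

\title{The set of sum-product messages for $q$-colorings\\ on Bethe lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask which messages can occur when the sum-product algorithm is run on a partially $q$-colored $b$-ary tree. For $q\geq b+2$ we show that the closure of the set of messages has infinitely many isolated points, arranged on nested polytopes, and that it also contains a ball. For $q=b+2\geq 5$ we determine the closure of the set of root marginal probabilities above $1/q$: it consists of the interval $[1/q,(4-\sqrt7)/3]$ and the sequence $1/2,5/11,14/31,\ldots$.
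\end{abstract}

\section{Introduction}

Fix integers $b\geq2$ and $q\geq3$. A {\em $q$-coloring} gives each vertex a color from $[q]$ so that neighbors get different colors. A {\em pinned tree} is a finite rooted tree with at most $b$ children per vertex, in which some non-root leaves have prescribed colors that extend to a $q$-coloring. (Pinning an inner vertex would only cut off its descendants.) Its {\em root marginal} $p\in\R^q$ is the distribution of the color of the root in a uniformly random extension. The sum-product message sent by the root has entries $(1-p_c)/(q-1)$, so describing the messages is the same as describing the root marginals.

\begin{definition}
Let $\cP$ be the set of root marginals of pinned trees, and let $\cK$ be its closure. The {\em spectrum} is $\cM=\{p_1 : p\in\cK\}$. A {\em gap} is a bounded component of $\R\setminus\cM$.
\end{definition}

The Gibbs measure on the $(b+1)$-regular tree is unique exactly when $q\geq b+2$~\cite{Jon}. The strong spatial mixing proofs in~\cite{GS,EGHSV,CLMM} use sets that enclose $\cP$. For $q=4$ and $b=2$, Ge and \v{S}tefankovi\v{c}~\cite{GS} exploit a hole: no message has an entry strictly between $11/36$ and $1/3$. In our notation they show $\cM\subseteq\{0\}\cup[1/12,1/2]$. The bound of~\cite[Lemma~13]{EGHSV} improves $1/12$ to $1/10$. We ask whether there are other holes, and what the set of messages itself looks like. We have not found this question in the literature.

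Our first result says that gaps appear at the uniqueness threshold, infinitely many at once.

\begin{theorem}\label{thm:layers}
If $q\leq b+1$, then $\cK$ is the whole probability simplex. If $q\geq b+2$, then:
\begin{itemize}
\item[(a)] for every nonempty $C\subseteq\cK$ that is open and closed in $\cK$, the convex hull of $C$ is a polytope whose vertices are isolated points of $\cK$;
\item[(b)] $\cM$ has infinitely many gaps, and both endpoints of every gap are rational and isolated in $\cM$.
\end{itemize}
\end{theorem}

By~(a), we can remove the vertices of $\conv\cK$, get a new polytope as the hull of the rest, and repeat. This never exhausts $\cK$, because $\cK$ has interior, however strongly the recursion contracts. Let $o=(1/q,\ldots,1/q)$.

\begin{theorem}\label{thm:ball}
For $q\geq b+2$, the set $\cK$ contains every probability vector $p$ with $\|p-o\|_\infty\leq q^{-23\log_b q}$. For $q\geq64b^2$, the spectrum contains no interval of length $q^{-(\log_b q)/12}$.
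\end{theorem}

For $b+2\leq q\leq 2b-1$ we also find the top of the spectrum. Put $k=q-b$ and
$$
\Psi(t)=\frac1{k+t},\qquad \Phi(t)=\Psi\left(\frac{1-t}{k+1-t}\right).
$$
The map $\Phi$ is an increasing contraction of $[0,1/k]$, and its fixed point $\tau$ satisfies $\tau+1/\tau=k+2/(k+1)$. Let $t_0=1/k$ and $t_{j+1}=\Phi(t_j)$, so that $t_j$ decreases to $\tau$.

\begin{theorem}\label{thm:top}
Let $b+2\leq q\leq 2b-1$.
\begin{itemize}
\item[(a)] $\cM\cap(\tau,1]=\{t_0,t_1,t_2,\ldots\}$.
\item[(b)] If $q=b+2$, then $\cM\cap[\frac1q,1]=\big[\frac1q,\frac{4-\sqrt7}{3}\big]\cup\{\frac12,\frac5{11},\frac{14}{31},\frac{79}{175},\ldots\}$.
\item[(c)] If $q\geq b+5$, then infinitely many components of $\cM$ are intervals of positive length, and the boundary of $\cM$ has positive Hausdorff dimension.
\end{itemize}
\end{theorem}

The picture resembles the Markov spectrum, which has a discrete part, a fractal part and Hall's ray~\cite{CF}. The closest results we know concern two spins. Galanis, \v{S}tefankovi\v{c} and Vigoda~\cite{GSV} build trees whose marginals are dense in a small interval, by covering the interval with contracted copies of itself. The first half of Theorem~\ref{thm:ball} carries out their plan in dimension $q-1$. The easy case $q\leq b+1$ uses a Euclidean-algorithm construction; compare~\cite{MNZ} for 2-SAT and~\cite{CHP} for independent sets.

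No spatial mixing theorem is needed below. The facts we use about the recursion are collected in the next section.

\section{The sum-product recursion}

Write $\|\cdot\|$ for the $\ell_\infty$-norm, $\e_c$ for the unit vectors, $w(A)=\sum_{c\in A}w_c$, and $\odds(t)=t/(1-t)$. If the subtrees at the children of the root have marginals $w^1,w^2,\ldots$, then $p_c$ is proportional to $\prod_\ell(1-w^\ell_c)$. Here a child pinned to $c$ has marginal $\e_c$.

Except in Section~\ref{sec:small}, we assume $k=q-b\geq2$ and put $r=1-1/k$. Let $L$ be the set of colors that are not pinned at a child of the root, and write $|L|=k+d$. There are at most $d$ unpinned children, and a child with marginal $o$ has no effect. Hence $p$ vanishes outside $L$ and
\begin{equation}\label{eq:rec}
p_c\ \propto\ \prod_{\ell=1}^d(1-w^\ell_c)\qquad(c\in L)
\end{equation}
for some $w^1,\ldots,w^d\in\cP$. Conversely, every choice of $0\leq d\leq b$, of $L$ with $|L|=k+d$, and of $w^\ell\in\cP$ gives an element of $\cP$. We call $d$ the {\em order} of $p$, the $w^\ell$ its {\em children}, and the product in~(\ref{eq:rec}) the {\em weight} of $c$.

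Let $\cH$ be the polytope of probability vectors with entries at most $1/k$. Its vertices are the uniform distributions on $k$ colors, which we call {\em flat}. They are exactly the marginals of order $0$.

Let $\omega(j,d)$ be the minimum of $\sum_{c=1}^j\prod_{\ell=1}^d(1-w^\ell_c)$ over vectors $w^\ell\in[0,1/k]^j$ whose entries sum to at most $1$. Clearly $\omega(j,d)\geq jr^d$, and $\omega$ is nonincreasing in $d$. The first inequality below is the induction step of~\cite[Lemma~2]{GS}.

\begin{lemma}\label{lem:omega}
We have $\omega(j+1,d+1)\geq\omega(j,d)$. For every integer $n\geq1$,
$$\omega(j,d)\geq jr^n+(nj-dk)r^{n-1}/k.$$
\end{lemma}

\begin{proof}
If $z_c$ is the product of the first $d$ factors, then $\sum_c z_c(1-w^{d+1}_c)\geq\sum_c z_c-\max_c z_c$. This gives the first inequality. By multilinearity, $\omega(j,d)$ is attained with all entries in $\{0,1/k\}$. So it equals $\sum_c r^{n_c}$ for some integers $n_c$ with $\sum_c n_c\leq dk$. By convexity, $r^m\geq r^n+(n-m)r^{n-1}/k$ for every integer $m$. Sum this over $m=n_c$.
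\end{proof}

If all children in~(\ref{eq:rec}) lie in $\cH$, then all weights lie in $[r^d,1]$. Thus for $c\in L$,
\begin{equation}\label{eq:bounds}
\odds(p_c)\geq\frac{r^d}{k+d-1},\qquad \frac1{p_c}\geq1+\omega(k+d-1,d)\geq1+\omega(k-1,0)=k.
\end{equation}
By induction $\cP\subseteq\cH$ and $\supp p=L$. Moreover, every positive entry is at least $r^b/q$.

When $p_1>0$, call $x=1/p_1-k$ the {\em excess} of $p_1$. By~(\ref{eq:bounds}) and Lemma~\ref{lem:omega}, applied to $\omega(k+1,2)$ with $n=2$ and to $\omega(k+2,3)$ with $n=3$,
\begin{equation}\label{eq:high}
x\geq\frac rk\quad\mbox{if }d\geq2,\qquad\qquad x\geq\frac{(k-1)(3k-4)}{k^3}\quad\mbox{if }d\geq3.
\end{equation}
If $d=0$ then $x=0$. If $d=1$, let $w$ be the child, $A=L\setminus\{1\}$, and $\alpha=1-w(A)$. Then $w_1\leq\alpha$ and
\begin{equation}\label{eq:one}
x=\frac{\alpha+(k-1)w_1}{1-w_1}.
\end{equation}

The hole used in~\cite{GS} has a counterpart at the other end of the range.

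\begin{lemma}\label{lem:gap}
There is $\delta=\delta(q,b)\in(0,1/k)$ such that all entries of all $p\in\cP$ lie in $\{0,1/k\}\cup[\delta,1/k-\delta]$.
\end{lemma}

\begin{proof}
Positive entries are at least $r^b/q$, so it remains to bound a positive excess from below. For $d\geq2$ use~(\ref{eq:high}). For $d=1$, a positive excess in~(\ref{eq:one}) requires $\alpha>0$, and then $x\geq\alpha\geq r^b/q$.
\end{proof}

A {\em gadget} is a pinned tree in which some unpinned leaves $u_1,\ldots,u_N$ are marked as {\em inputs}. For $w^1,\ldots,w^N\in\cH$ let
$$
Z(w^1,\ldots,w^N)_c=\sum_{\sigma}\prod_{i=1}^N w^i_{\sigma(u_i)},\qquad G=Z/\|Z\|_1,
$$
where $\sigma$ ranges over the extensions that give the root color $c$. The map $Z$ is multilinear. Every coloring of the leaves extends to the tree, so $1\leq\|Z\|_1\leq q^{|V|}$, where $V$ is the vertex set. The vector $G$ is the output of the recursion when $u_i$ is given the marginal $w^i$. In particular $G$ maps $\cP^N$ into $\cP$.

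\begin{lemma}\label{lem:single}
There is a sequence $\varepsilon_n\to0$, depending only on $q$ and $b$, such that in any gadget with inputs from $\cH$, changing one input at depth $n$ moves $G$ by at most $\varepsilon_n$.
\end{lemma}

\begin{proof}
Let $v_0,\ldots,v_n$ be the path from the root to that input. Up to scaling, the marginal at $v_i$ is $D_i(J-I)$ times the marginal at $v_{i+1}$. Here $J$ is the all-ones matrix, and the diagonal matrix $D_i$ accounts for the other children of $v_i$. At least $q-b+1\geq3$ diagonal entries of $D_i$ are nonzero, and these lie in $[r^b,1]$. So each nonzero row of $D_i(J-I)D_{i+1}(J-I)$ has all its entries in $[r^{2b},q]$. After discarding the coordinates that are forced to vanish, the input passes through $\lfloor n/2\rfloor$ matrices with entries in this range.

By Birkhoff's theorem~\cite{Bir}, such a matrix maps the nonzero nonnegative vectors to a set of diameter at most $\Delta=2\ln(q/r^{2b})$ in Hilbert's projective metric, and contracts that metric by the factor $\tanh(\Delta/4)<1$. The lemma follows.
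\end{proof}

\section{Gaps open at the uniqueness threshold}

\subsection{Case $q\leq b+1$}\label{sec:small}

\begin{proof}[Proof of Theorem~\ref{thm:layers} for $q\leq b+1$]
We first show that $(s\e_i+t\e_j)/(s+t)\in\cP$ for all $i\neq j$ and all integers $s,t\geq0$ with $s+t>0$. We use induction on $s+t$, and assume $s\leq t$ by symmetry. Give the root $q-2$ children pinned to the colors other than $i,j$, and one more child. If $s=0$, pin this child to $i$. Otherwise give it the marginal $((t-s)\e_i+s\e_l)/t$, where $l\notin\{i,j\}$. In both cases $p_i:p_j=s:t$.

Thus $\cK$ contains every distribution on two colors. Let $p$ be a positive probability vector. By the intermediate value theorem, $\prod_{j<q}(1-\beta p_j)=\beta p_q$ for some $0<\beta<1/\max_{j<q}p_j$. A root whose $q-1$ children have marginals $(1-\beta p_j)\e_j+\beta p_j\e_q$, for $j<q$, has weights $\beta p_1,\ldots,\beta p_q$. By continuity $p\in\cK$. Positive vectors are dense in the simplex, so we are done.
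\end{proof}

\subsection{Case $q\geq b+2$}

The rest of Theorem~\ref{thm:layers} comes from the next lemma.

\begin{lemma}\label{lem:comb}
Let $C\neq\emptyset$ be open and closed in $\cK$. There are a finite set $E\subseteq C$ and $\theta>0$ such that every $p\in C\cap\cP$ is a convex combination of points of $E$ whose nonzero coefficients are all at least $\theta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:layers} for $q\geq b+2$]
Since $C\cap\cP$ is dense in $C$, we have $\conv C=\conv E$. Let $f$ be a linear function, let $f^*$ be its maximum on $E$, and let $E^*$ be the set of maximizers. Choose $\gamma>0$ with $f\leq f^*-\gamma$ on $E\setminus E^*$. By Lemma~\ref{lem:comb}, every $p\in C\cap\cP$ satisfies
\begin{equation}\label{eq:dich}
p\in\conv E^*\qquad\mbox{or}\qquad f(p)\leq f^*-\theta\gamma.
\end{equation}
Both conditions are closed, so~(\ref{eq:dich}) holds on all of $C$. For a vertex $v$ of $\conv E$, choose $f$ with $E^*=\{v\}$. Then~(\ref{eq:dich}) shows that $v$ is isolated in $C$, and hence in $\cK$. This proves~(a).

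Let $(s,t)$ be a gap. Applying~(\ref{eq:dich}) to $C=\{p\in\cK:p_1\leq s\}$ and $f(p)=p_1$ shows that $s$ is isolated in $\cM$. The same argument applies to $t$, using $-p_1$, and to $\max\cM$, using $C=\cK$. An isolated point of $\cM$ is attained by a finite tree, so it is rational.

Finally, suppose that the $j$ largest elements of $\cM$ exist and are isolated. The rest of $\cM$ is compact, and it is nonempty by Theorem~\ref{thm:ball} (whose proof does not use this section). Its maximum is the endpoint of a new gap, so it is isolated too. By induction there are infinitely many gaps.
\end{proof}

To prove Lemma~\ref{lem:comb} we first treat $C=\cK$.

\begin{claim}\label{clm:flat}
Every $w\in\cP$ is a convex combination of flat vectors whose nonzero coefficients are all at least $\delta2^{-q}$.
\end{claim}

\begin{proof}
Let $F$ be the face of $\cH$ obtained by fixing the entries of $w$ that equal $0$ or $1/k$. It has at most $2^q$ vertices; let $\pi$ be their average. The vector $w'=(w-\delta\pi)/(1-\delta)$ has the same fixed entries, and its other entries lie in $[0,1/k]$ by Lemma~\ref{lem:gap}. So $w'\in F$. Expand $w=\delta\pi+(1-\delta)w'$ in the vertices of $F$.
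\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comb}]
The sets $C$ and $\cK\setminus C$ are compact. Choose $n\geq1$ such that $\varepsilon_n$ is less than the distance between them (any $n$ will do if $C=\cK$). Let $E$ consist of those points of $C$ that are outputs of gadgets of depth at most $n$ on flat inputs. This set is finite.

Let $p\in C\cap\cP$. Cut its tree at depth $n$ and make the unpinned vertices at that depth inputs. Then $p=G(w^1,\ldots,w^N)$ with $w^i\in\cP$ and $N\leq b^n$. Replace the $w^i$, one at a time, by arbitrary flat vectors $y^i$. The output stays in $\cP$, and by Lemma~\ref{lem:single} it moves by at most $\varepsilon_n$ in each step. So it never leaves $C$, and $G(y^1,\ldots,y^N)\in E$.

Write $w^i=\sum_y a_i(y)\,y$ as in Claim~\ref{clm:flat}. By multilinearity,
$$
p=\sum_{y^1,\ldots,y^N}\left(\prod_{i=1}^N a_i(y^i)\right)\frac{\|Z(y^1,\ldots,y^N)\|_1}{\|Z(w^1,\ldots,w^N)\|_1}\,G(y^1,\ldots,y^N).
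$$
This is a convex combination whose nonzero coefficients are at least $\theta=(\delta2^{-q})^{b^n}q^{-b^{n+1}}$.
\end{proof}

\section{The messages are dense in a ball}

In this section let
$$
\lambda=\frac1{q-1},\quad h=\lceil4\log_bq\rceil,\quad n=3h+8,\quad B=\Big\{x\in\R^q:\sum_cx_c=0,\ \|x\|\leq\lambda^n\Big\}.
$$
Since $q\geq4$, we have $\lambda\leq1/3$ and $q\lambda\leq4/3$. Also $o+B\subseteq\cH$. Each half of Theorem~\ref{thm:ball} rests on one lemma.

\begin{lemma}\label{lem:cover}
For every $x\in B$ there are $z\in B$ and a gadget with a single input, at depth $h$, such that $G(o+z)=o+x$.
\end{lemma}

\begin{lemma}\label{lem:int}
Let $m\geq1$ be an integer with $(8b)^{m+1}\leq q$. For every $p\in\cP$, the number $q^mp_1$ is within $1/3$ of an integer.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Let $x\in B$. Applying Lemma~\ref{lem:cover} $j$ times gives $z\in B$ and a gadget with one input, at depth $jh$, such that $G(o+z)=o+x$. By Lemma~\ref{lem:single}, the vector $G(o)\in\cP$ is within $\varepsilon_{jh}$ of $o+x$. Hence $o+B\subseteq\cK$. The first statement follows, since $n\leq12\log_bq+11\leq23\log_bq$.

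For $q\geq64b^2$ take $m=\lfloor\log_{8b}q\rfloor-1\geq\frac13\log_{8b}q\geq\frac1{12}\log_bq$. By Lemma~\ref{lem:int}, $\cM$ contains no interval of length $q^{-m}$.
\end{proof}

For Lemma~\ref{lem:cover} we linearize the recursion at $o$.

\begin{claim}\label{clm:lin}
Give the leaves of the complete $b$-ary tree of depth $h$ the inputs $o+x^i\in\cH$, where $\xi=\sum_i\|x^i\|\leq1/10$. The output is within $2\xi^2$ of $o+(-\lambda)^h\sum_ix^i$.
\end{claim}

\begin{proof}
First take depth one, and let $X=\sum_ix^i$. The weight of $c$ is proportional to
$$\prod_i(1-q\lambda x^i_c)=1-q\lambda X_c+R_c,\qquad |R_c|\leq\exp(4\xi/3)-1-4\xi/3\leq\tfrac32\xi^2.$$
Let $\bar R$ be the average of the $R_c$. The $c$-th entry of the output differs from $1/q-\lambda X_c$ by
$$\left|\frac{R_c-\bar R(1-q\lambda X_c)}{q(1+\bar R)}\right|\leq\xi^2.$$
Now apply this at every vertex, and consider the deviations from $o$ along a level. When we go up one level, the sum of their norms does not increase, since $\lambda+1/10<1$. Their vector sum is multiplied by $-\lambda$, up to an error of at most $\xi^2$. The total error is at most $\xi^2/(1-\lambda)$.
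\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
For $j\geq1$, call $(-\lambda)^j(\e_c-o)$ a {\em digit of level $j$}. A path of $j$ unpinned vertices followed by a leaf pinned to $c$ has root marginal $o+(-\lambda)^j(\e_c-o)$.

Suppose $\sum_cy_c=0$ and $\|y\|\leq\lambda^{j-1}$. The numbers $a_c=(-\lambda)^{-j}y_c+q-1$ are nonnegative, they sum to $q(q-1)$, and $y=\sum_ca_c(-\lambda)^j(\e_c-o)$. Rounding the $a_c$ down writes $y$ as a sum of at most $q^2$ digits of level $j$ and a zero-sum remainder of norm at most $\lambda^j$.

Start with $y=(-\lambda)^{-h}x$ and do this for $j=n-h+1,\ldots,n+1$. We get at most $(h+1)q^2<q^4\leq b^h$ digits, whose sum is within $\lambda^{n+1}$ of $(-\lambda)^{-h}x$. In the complete $b$-ary tree of depth $h$, replace one leaf per digit by the corresponding path. Make one further leaf the input, and leave the others unpinned.

For the input $o+z$ with $z\in B$, Claim~\ref{clm:lin} applies with $\xi\leq2q^2\lambda^{n-h+1}\leq\lambda^{2h+5}$. Then $2\xi^2\leq\lambda^{h+n+1}$, so
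$$G(o+z)=o+x+(-\lambda)^h(z-g(z)),\qquad\mbox{where }\|g(z)\|\leq2\lambda^{n+1}\leq\lambda^n.$$
The map $g:B\to B$ is continuous. By Brouwer's theorem it has a fixed point, which is the required $z$.
\end{proof}

The proof of Lemma~\ref{lem:int} is an expansion in powers of $1/q$, in the spirit of Sokal's bound on chromatic roots~\cite{Sok}.

\begin{proof}[Proof of Lemma~\ref{lem:int}]
Fix the tree. For unpinned vertices $v$ and colors $c\in[q]$ we define rational functions $g_{v,c}$ and $s_v$ of a complex variable $t$, from the leaves up. Let $g_{v,c}=-1$ if a child of $v$ is pinned to $c$. The remaining functions are
$$
g_{v,c}=\prod_u\left(1-\frac{s_ug_{u,c}}{1-s_u}\right)-1,\qquad s_v=\frac{t}{1+t\sum_cg_{v,c}},
$$
where $u$ ranges over the unpinned children of $v$. By induction, all these functions have integer Taylor coefficients at $0$, and $s_v(0)=0$. Also by induction, for $|t|\leq1/(8b)$,
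$$|g_{v,c}|\leq1,\qquad\sum_c|g_{v,c}|\leq2b,\qquad|s_v|\leq\frac1{6b}.$$
Indeed, $|s_u/(1-s_u)|\leq1/(4b)$. The numbers $y_c=\sum_u|g_{u,c}|/(4b)$ are at most $1/4$ and sum to at most $b/2$. Apart from at most $b$ pinned colors, we have $|g_{v,c}|\leq\exp(y_c)-1\leq2y_c$. The three bounds follow.

At $t=1/q$ we have $s_v=1/\sum_c(1+g_{v,c})$, and the recursion shows that $s_v(1+g_{v,c})$ is the marginal of $c$ in the subtree at $v$. Write $s_v(1+g_{v,1})=\sum_ja_jt^j$ for the root $v$. The $a_j$ are integers, and $|a_j|\leq(8b)^j/6$ by Cauchy's estimate. Therefore
$$\Big|q^mp_1-\sum_{j\leq m}a_jq^{m-j}\Big|\leq\frac{q^m}6\sum_{j>m}\left(\frac{8b}q\right)^j\leq\frac{(8b)^{m+1}}{3q}\leq\frac13.$$
\end{proof}

\section{The largest marginals are continued fractions}

In this section $q\leq2b-1$, that is, $q\geq2k+1$. Let $\cM_0=\{p_1:p\in\cP\}$; by symmetry it contains all entries of all $p\in\cP$. Let $X\subseteq\cM$ be the closure of the set of positive entries of marginals of order $1$. Put $\mu=\Psi(1/k)=k/(k^2+1)$ and $I=(\mu,1/k)$. Then $1/(k+1)<\mu<\tau$ and $r/k<\mu$. For $t\in[\mu,1/k]$, the excess of $\Phi(t)$ is
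\begin{equation}\label{eq:phi}
\frac{1-t}{k+1-t}<\frac1{k+2}\leq\frac rk.
\end{equation}

The first of the next two lemmas constructs marginals, and the second rules them out.

\begin{lemma}\label{lem:build}
The set $X$ contains $1/k$, and it is mapped into itself by $\Psi$, by $t\mapsto(1-t)/k$, by $t\mapsto(1-t)/(k+1-t)$, and hence by $\Phi$.
\end{lemma}

\begin{proof}
The case $\alpha=0$ of~(\ref{eq:one}) gives $1/k\in X$. Let $z$ have order $1$, support $S$, and an entry $z_c=t>0$. Use $z$ as the only child in~(\ref{eq:rec}). If $L=(S\setminus\{c\})\cup\{c'\}$ with $c'\notin S$, then $p_{c'}=\Psi(t)$. If $L=S$, then $p_c=(1-t)/k$. If $L\cap S=\{c\}$, which is possible since $q\geq2k+1$, then $p_c=(1-t)/(k+1-t)$.
\end{proof}

\begin{lemma}\label{lem:self}
(a) $\cM_0\cap(\tau,1/k)\subseteq\Phi(\cM_0)$.

(b) If $k\geq5$, then $\cM_0\cap\Phi(I)\subseteq\Phi(\cM_0)$ and $\cM_0\cap\Psi(I)\subseteq\Psi(\cM_0)$.
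\end{lemma}

We derive Theorem~\ref{thm:top} now and return to Lemma~\ref{lem:self} at the end.

\begin{proof}[Proof of Theorem~\ref{thm:top}(a)]
All $t_j$ lie in $X$ by Lemma~\ref{lem:build}. Suppose $\cM_0$ meets some interval $(t_{j+1},t_j)$. Applying Lemma~\ref{lem:self}(a) $j$ times shows that it meets $(t_1,t_0)$. This contradicts the same lemma, because $\Phi\leq t_1$ on $\cM_0$. So these open intervals miss $\cM_0$ and its closure $\cM$.
\end{proof}

\subsection{Case $q=b+2$}

\begin{proof}[Proof of Theorem~\ref{thm:top}(b)]
Here $k=2$, $q\geq5$ and $\tau=(4-\sqrt7)/3=0.4514\ldots$. By part~(a), we only need $[1/q,\tau]\subseteq\cM$.

Let $Y$ be the closure of the set of numbers $w(A)$, where $w\in\cP$ has order $2$ and $A$ consists of two of the four colors in $\supp w$. We have
$$
t\in X\ \Rightarrow\ \frac{1+t}3,\ \frac{2-t}3\in Y,\qquad\qquad t\in Y\ \Rightarrow\ \frac{2-t}3\in Y,\quad\frac1{3-t}\in X.
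$$
For the first implication, let $z$ have order $1$ with $z_c=t>0$. Take the children $z,o$ and a set $L\supseteq\supp z$ of size four, and let $A$ be $\supp z\setminus\{c\}$ or its complement in $L$. For the second, let $t=w(A)$. Take either the children $w,o$ and $L=\supp w$, or the single child $w$ and $L=A\cup\{c\}$ with $c\notin\supp w$.

Let $\tau'=(1-\tau)/(3-\tau)=0.2152\ldots$, so that $\Psi(\tau')=\tau$. Put $J=[\tau',\tau]$ and $J'=[(1+\tau')/3,(2-\tau')/3]$. With decimals rounded to three places, $J$ is covered by the images
$$
\tfrac{1-J}{3-J}=[\tau',0.282],\quad\tfrac{1-J}2=[0.274,0.392],\quad\tfrac1{3-J'}=[0.385,0.416],\quad\Psi(J)=[0.408,\tau],
$$
and $J'$ is covered by the images
$$
\tfrac{1+J}3=[\tfrac{1+\tau'}3,0.484],\qquad\tfrac{2-J'}3=[0.468,0.532],\qquad\tfrac{2-J}3=[0.516,\tfrac{2-\tau'}3].
$$
Let $D$ be the largest distance from a point of $J$ to $X$ or from a point of $J'$ to $Y$. All seven maps are $\frac12$-Lipschitz on $[0,1]$, so Lemma~\ref{lem:build} and the implications above give $D\leq D/2$. Hence $D=0$ and $J\subseteq X$.

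Finally, let $3\leq m\leq q-1$. For $z$ of order $1$, take the children $z,o,\ldots,o$ and a set $L\supseteq\supp z$ of size $m+1$. This shows $(1-J)/m\subseteq\cM$. Consecutive intervals of this form overlap, because $(1-\tau')/(1-\tau)>4/3$. The first one meets $J$, and the last one starts at $(1-\tau)/(q-1)\leq1/q$.
\end{proof}

\subsection{Case $q\geq b+5$}

\begin{proof}[Proof of Theorem~\ref{thm:top}(c)]
The maps $\Phi$ and $\Psi$ send $I$ into itself. On $[\mu,1/k]$ they are contractions with nonvanishing derivatives. Their images of this interval are disjoint, by~(\ref{eq:phi}) and $r/k<\mu$. The attractor $\Lambda$ of two bi-Lipschitz contractions with disjoint images has positive Hausdorff dimension~\cite[Chapter~9]{Fal}.

By Lemma~\ref{lem:gap}, some open interval $U\subseteq I$ misses $\cM_0$. On the other hand, let the child of a marginal of order $1$ range over the ball of Theorem~\ref{thm:ball}. A positive entry then varies continuously and is not constant, so $X$ contains an open subinterval of $(0,1/k)$. Its image $V$ under $\Psi$ lies in $X\cap I$.

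Let $f$ be any composition of copies of $\Phi$ and $\Psi$. By Lemma~\ref{lem:self}(b), the open interval $f(U)$ misses $\cM_0$, and hence $\cM$. By Lemma~\ref{lem:build}, $f(V)\subseteq\cM$. Every neighborhood of a point of $\Lambda$ contains some $f(I)$. So $\Lambda$ lies in the boundary of $\cM$, and also in the closure of the union of the components of positive length. If there were finitely many such components, $\Lambda$ would consist of endpoints of them and would be finite.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:self}}

We need to know how little mass a marginal can place outside a given set.

\begin{claim}\label{clm:out}
Let $w\in\cP$, $A\subseteq[q]$, $\alpha=1-w(A)$, and $j=|\supp w\setminus A|\geq1$.
\begin{itemize}
\item If $|A|=k$, then $k\odds(\alpha)\geq\omega(j,j)$. This is at least $r$, and at least $2r^2$ when $j\geq2$.
\item If $|A|=k+1$, then $\alpha\geq r^2/(k+2)$.
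\end{itemize}
\end{claim}

\begin{proof}
The order of $w$ is at most $j+|A|-k$. So the colors outside $A$ have total weight at least $\omega(j,j+|A|-k)$, while those in $A$ have total weight at most $|A|$. By Lemma~\ref{lem:omega} it remains to note that $\omega(1,1)\geq r$, $\omega(2,2)\geq2r^2$ and $\omega(1,2)\geq r^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:self}]
Let $p\in\cP$ be such that $p_1$ lies in one of the three intervals of the lemma, and let $x$ be its excess. Then $0<x<1/k$. By~(\ref{eq:phi}), either $x<r/k$, or we are in the case of $\Psi(I)$, where $x\in I$ and $k\geq5$. Note that $k\geq5$ implies $2r^3\geq1$, and that the second bound in~(\ref{eq:high}) is then at least $1/k$.

\medskip\noindent{\em Step 1: $p$ has order $1$.}
By~(\ref{eq:high}), we only have to exclude order $2$ when $x\in I$ and $k\geq5$. Let $u,w$ be the children, $S=L\setminus\{1\}$, and $W=\sum_{c\in S}(1-u_c)(1-w_c)$. Then $x\geq W-(k-1)$, with equality if $u_1=w_1=0$.

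Suppose one child has mass $\alpha>0$ outside $S$. Move this mass into $S$, keeping all entries at most $1/k$. This lowers $W$ by at least $r\alpha$, and the result is still at least $\omega(k+1,2)\geq k-1+r/k$. By Claim~\ref{clm:out}, $x\geq r/k+r^3/(k+2)\geq r/k+1/k^2=1/k$, a contradiction.

So both children are supported in $S$. On $S$ write $u_c=(1-u'_c)/k$ and $w_c=(1-w'_c)/k$. Then $u',w'$ are probability vectors and
$$x=\langle u,w\rangle=\frac{k-1+\langle u',w'\rangle}{k^2}.$$
If both children are flat, then $x\in\{r/k,1/k\}$. Otherwise one of them, say $u$, has order $1$ and support $S$. By~(\ref{eq:bounds}), $u_c\geq r/(k+1)$ on $S$, so $u'_c\leq2/(k+1)\leq1/2$. Then $x\leq(k-1/2)/k^2<\mu$. In neither case is $x\in I$.

\medskip\noindent{\em Step 2: $x$ is an entry of the child.}
Use the notation $w,A,\alpha$ of~(\ref{eq:one}), so that $0<\alpha\leq x$. Let $j=|\supp w\setminus A|$, and suppose $j\geq2$. In case~(b), Claim~\ref{clm:out} gives $\odds(\alpha)\geq2r^2/k\geq1/(k-1)$, which contradicts $x<1/k$. In case~(a), the inequality $p_1>\Phi(\tau)$ gives
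\begin{equation}\label{eq:small}
k\odds(\alpha)\leq k\odds(x)<1-\tau<\frac k{k+1}.
\end{equation}
For $k\geq3$ this contradicts Claim~\ref{clm:out}, because $2r^2\geq k/(k+1)$.

Let $k=2$, so that $1-\tau<3/5$. By~(\ref{eq:small}), the set $A'=\supp w\setminus A$ has total weight less than $3/5$ in the formula~(\ref{eq:rec}) for $w$. Lemma~\ref{lem:omega} with $n=2$ gives $\omega(3,3)\geq3/4$, so $j=2$. Since $\omega(2,1)\geq1$, the order of $w$ is $2$ and its support is $A\cup A'$. If a child of $w$ has positive mass outside $A'$, this mass is at least $1/5$ by Claim~\ref{clm:out}. The weight of $A'$ is then at least $\frac12(2-\frac45)=\frac35$, which is too much. So both children of $w$ are flat on $A'$, whence $\alpha=1/5$ and $w_1\in\{0,1/10\}$. By~(\ref{eq:one}), $x$ is $1/5$ or $1/3$, and~(\ref{eq:small}) excludes $1/3$. Thus $p_1=5/11=\Phi(1/2)$, and~(a) holds for this $p$.

We may now assume $\supp w\setminus A=\{c\}$. If $c=1$, then~(\ref{eq:one}) and Claim~\ref{clm:out} give $x=k\odds(\alpha)\geq r\geq1/k$, a contradiction. Hence $w_1=0$ and $x=w_c$, that is, $p_1=\Psi(w_c)$. This proves the statement about $\Psi$.

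\medskip\noindent{\em Step 3: the statements about $\Phi$.}
We have $p_1>\Phi(s)$, where $s=\tau$ in case~(a) and $s=\mu$ in case~(b). As $0<w_c<1/k$, the vector $w$ is not flat. So it has order $1$ and support $A\cup\{c\}$. Let $z$ be its child and $\zeta=z(A)$. Then
$$\odds(x)=\frac{1-z_c}{k-\zeta}<\frac{1-s}k.$$
If $\zeta=0$, then $p_1=\Phi(z_c)$ and we are done. Suppose $\zeta>0$. The displayed inequality gives $z_c>s$. Together with $z_c\leq1/k$ it also gives $(k-1)/(k-\zeta)<1-s$, which rearranges to
\begin{equation}\label{eq:zeta}
(k-1)\odds(\zeta)<1/s-k.
\end{equation}
In case~(a), $1/s-k<r/k$ by~(\ref{eq:phi}). Since $z_c>s$, the order of $z$ is at most $1$ by~(\ref{eq:high}). Then~(\ref{eq:bounds}) gives $\odds(\zeta)\geq r/k$, contradicting~(\ref{eq:zeta}). In case~(b), $1/s-k=1/k$, so the order of $z$ is at most $2$ by~(\ref{eq:high}). Then~(\ref{eq:bounds}) gives $(k-1)\odds(\zeta)\geq(k-1)r^2/(k+1)>1/k$, again contradicting~(\ref{eq:zeta}).
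\end{proof}

\end{document}
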